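\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools,amsthm,geometry,dsfont,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathds{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\numberwithin{equation}{section}

\title{Dimension-independent learning rates in polynomial time:\\
Barron functions and $RBV^2$ decision boundaries from queries}
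\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barron functions, and classifiers with a Barron or $RBV^2$ decision boundary, can be approximated and estimated without the curse of dimensionality. The estimators that achieve this are not known to be efficiently computable. We remove the curse from the running time as well, provided that the training points come in pairs that share some of their coordinates. For every convex Lipschitz loss and arbitrary labels, our algorithm matches the risk of the best function in a Barron ball up to $\epsilon$, in time polynomial in the dimension, the radius of the ball, and $1/\epsilon$. The input distribution may be any known product measure, or any measure with a known, polynomially bounded density with respect to one. It follows that a ReLU network approximating a classifier with $RBV^2$ boundary can be learned in polynomial time. From independent samples this is impossible under a standard lattice assumption. With adaptive queries on the cube, we obtain the explicit rate $m^{-1/4}$, up to logarithms, in the number of labels. Further consequences are fully polynomial query algorithms for agnostically learning halfspaces, and for learning intersections of halfspaces and depth-two majority circuits.
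\end{abstract}

\section{Introduction}

Neural networks (NNs) are routinely trained on inputs with many thousands of coordinates. A standard explanation of why this can work goes back to Barron \cite{Bar92,Bar93}. He found a large class of functions on $\R^d$ that shallow NNs with $N$ neurons approximate at the rate $N^{-1/2}$, whatever the value of $d$. The closely related space $RBV^2$, which arises from training with weight decay, has the same property \cite{PN,Sie}.

These results carry over to classification. A \emph{horizon function} is a classifier $h(x)=\one_{x_i\le f(x^{[i]})}$, where $x^{[i]}$ is the vector $x$ without its $i$-th coordinate. If $f$ is a Barron function \cite{CPV,PV} or an $RBV^2$ function \cite{LPFL}, then empirical risk minimization over NNs learns $h$ from $m$ samples at a rate whose exponent stays bounded away from zero as $d\to\infty$. The rates in \cite{PV,LPFL} approach $m^{-1/3}$.

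Thus neither the size of the network nor the number of samples suffers from the curse of dimensionality. The third resource is computing time, and here the theory is incomplete, because no polynomial-time method is known for finding the empirical risk minimizer. Barron \cite{Bar93} already pointed out that it is not known whether his class can be estimated in polynomial time. Bach \cite{Bach} left the same question open for infinitely wide ReLU networks.

We show that polynomial time is possible once the learner has a small amount of control over where labels are observed. It suffices that the training points arrive in independent \emph{pairs}, the second point being obtained from the first by redrawing some coordinates.

\subsection{Our contribution}

We work with a class $\V(B)$ that contains all superpositions of indicator functions of halfspaces with total weight at most $B$ (Definition \ref{def:V}). Neither the number of halfspaces nor their parameters are restricted. On the unit ball $B_1^d$, this class contains, up to an absolute factor in $B$, the balls of radius $B$ of Barron's Fourier class and of $RBV^2$.

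The input distribution $\mu$ is known to the learner and is \emph{$K$-dominated}: it has a density bounded by $K$ with respect to a product measure $\pi$ on $\R^d$. The standard Gaussian measure and the uniform measures on $[0,1]^d$ and $\{0,1\}^d$ have $K=1$. The uniform measure on $B_1^d$ has $K\le 3\sqrt d$. For $t\in[d]=\{1,\dots,d\}$, a \emph{$t$-pair} consists of a point $X\sim\pi$ and the point $X'$ obtained by independently redrawing the first $t$ coordinates of $X$.

\paragraph*{Risk minimization over the Barron class:}
Let $\ell(v,y)$ be a loss that is convex and $1$-Lipschitz in $v$, and let $\risk(f)=\EE\,\ell(f(X),Y)$ for $X\sim\mu$. We assume only that $\EE|\ell(0,Y)|<\infty$. Otherwise the label $Y$ may depend on $X$ in any way.

\begin{theorem}\label{thm:main}
Let $B,K\ge1$ and $\epsilon,\delta\in(0,1/2)$, and let $\mu$ be $K$-dominated. There is an algorithm with running time $\poly(d,B,K,1/\epsilon,\log(1/\delta))$ that returns a function $\hat f$ such that, with probability at least $1-\delta$,
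\[
 \risk(\hat f)\le\inf_{g\in\V(B)}\risk(g)+\epsilon .
\]
The algorithm uses labels only at independent $t$-pairs, $t\in[d]$, all of which can be drawn in advance. The function $\hat f$ can be evaluated in polynomial time.
\end{theorem}

Here and below, $\poly$ denotes a polynomial with absolute degree and coefficients. The proof has four steps.
\begin{enumerate}
\item Split the coordinates into the first $t$ and the last $d-t$, and view a function as a matrix. After discretization, every $g\in\V(B)$ has a small factorization norm for each $t$.
\item Hence $g$ is almost orthogonal to every function whose matrix has a small operator norm for some $t$.
\item Every bounded function is, on the discretized space, the sum of a tensor train of low rank and $d$ remainders of this kind. The tensor train can be computed from pairs, because the Gram matrices involved have unbiased estimators of variance at most one.
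\item We apply this decomposition to the subgradients of $\risk$. This allows us to run subgradient descent in $L^2(\pi)$ on a growing space of tensor trains.
\end{enumerate}
The algorithm never searches for a neuron, and $\hat f$ need not belong to $\V(B)$.

\paragraph*{Learning horizon functions:}
Applied to the hinge loss, Theorem \ref{thm:main} solves the classification problem of \cite{LPFL} in polynomial time.

\begin{theorem}\label{thm:ball}
Let $\mu$ be the uniform probability measure on $B_1^d$, and let $h$ be a horizon function whose boundary satisfies $\|f\|_{RBV^2}\le q$. From the values of $h$ at those points of independent pairs that lie in $B_1^d$, one can compute in time $\poly(d,q,1/\epsilon,\log(1/\delta))$ a ReLU NN $I$ such that $\mu(I\ne h)\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

Theorem \ref{thm:horizon} extends this to boundaries made of several graphs and to other measures. Proposition \ref{prop:hard} shows that the statement fails for independent single points, unless worst-case lattice problems have polynomial-time quantum algorithms.

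\paragraph*{An explicit rate:}
The polynomials above have a high degree. For noiseless labels and adaptive queries, a second algorithm does much better.

\begin{theorem}\label{thm:rate}
Let $d,m\ge2$ and $B\ge1$. There are an absolute constant $c$ and randomized algorithms with expected running time $\poly(d,m)$ that achieve the following.
\begin{enumerate}
\item[(a)] From at most $m$ values of $g\in\V(B)$ at points of $[0,1]^d$, the first computes $\hat g$ with
\[
 \EE\,\|g-\hat g\|_{L^2([0,1]^d)}\le c\,B\,(d\log m)^2\,m^{-1/4}.
\]
\item[(b)] Let $f\in\V(B)$ map $[0,1]^{d-1}$ into $[0,1]$. From at most $m$ values of $h=\one_{x_d\le f(x^{[d]})}$ at points of $[0,1]^d$, the second computes $\hat h$ with
\[
 \EE\,\vol\{x\in[0,1]^d:\hat h(x)\ne h(x)\}\le c\,B\,(d\log m)^{9/4}\,m^{-1/4}.
\]
\end{enumerate}
\end{theorem}

\paragraph*{Halfspaces and threshold networks:}
As far as we know, Theorem \ref{thm:main} is new even for a single neuron.

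\begin{corollary}\label{cor:half}
Let $\mu$ be $K$-dominated. Each of the following can be done with label queries, with success probability $1-\delta$.
\begin{enumerate}
\item[(a)] For arbitrary labels $Y\in\{0,1\}$, compute in time $\poly(d,K,1/\epsilon,\log(1/\delta))$ a classifier $\hat h$ with
$\PP(\hat h(X)\ne Y)\le\inf_H\PP(\one_H(X)\ne Y)+\epsilon$, where $H$ ranges over all halfspaces.
\item[(b)] Let $h=\one_{\sum_{j\ge1}v_j\one_{H_j}\ge v_0}$ for halfspaces $H_j$ and integers $v_j$ with $\sum_{j\ge0}|v_j|\le k$. Compute in time $\poly(d,k,K,1/\epsilon,\log(1/\delta))$ a classifier $\hat h$ with $\mu(\hat h\ne h)\le\epsilon$.
\end{enumerate}
\end{corollary}

For the uniform measure on $\{0,1\}^d$, part (b) covers intersections of polynomially many halfspaces and all depth-two majority circuits of polynomial size.

\subsection{Related work}

We first discuss algorithms for the classes above, and then the origins of our method.

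\paragraph*{Algorithms for shallow neural networks:}
Greedy and conditional gradient methods attain dimension-independent rates on Barron-type classes. Each of their steps requires the global solution of a nonconvex problem over one neuron \cite{Bar93,Bach,BFM}. From independent samples, fully polynomial algorithms were recently found for ReLU networks with positive output weights \cite{DDWZ,Zheng}. With general weights there are cryptographic obstructions, already for one periodic ridge function \cite{SZB}.

With queries, Chen, Klivans, and Meka \cite{CKM} learn shallow ReLU networks under the Gaussian measure. They need exact values, and their running time is polynomial in the width, which is infinite for a general Barron function. Diakonikolas et al.\ \cite{DKKTZ} allow arbitrary labels. For Gaussian inputs they learn halfspaces, ReLUs, and other functions of a few linear forms in time $\poly(d)\,2^{\poly(1/\epsilon)}$. They also give evidence that a polynomial dependence on $1/\epsilon$ is impossible if the output must itself be a halfspace or a ReLU. Our results achieve a polynomial dependence with a different kind of output.

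\paragraph*{Learning Boolean functions with queries:}
On the Boolean cube, polynomial regression learns halfspaces agnostically in time $d^{\poly(1/\epsilon)}$ \cite{KKMS}. With noiseless queries, functions of $k$ halfspaces can be learned in time $(dk/\epsilon)^{O(k)}$ \cite{GKM}. Kwek and Pitt \cite{KP} learn intersections of halfspaces by noiseless queries that leave the Boolean cube.

The use of pairs with a common suffix comes from the algorithm of Goldreich and Levin \cite{GL} and Kushilevitz and Mansour \cite{KM} for finding large Fourier coefficients. Jackson \cite{Jac} combined that algorithm with boosting to learn DNF formulas. Gopalan, Kalai, and Klivans \cite{GKK} combined it with subgradient descent to learn decision trees agnostically. We follow the plan of \cite{GKK}. However, a halfspace can have exponentially large Fourier $\ell^1$-norm, so we replace lists of characters by subspaces adapted to the labels. That threshold functions are simple across every split of the variables is well known from communication complexity \cite{Nis}.

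\paragraph*{Approximation by tensor trains:}
The successive truncation of singular values in Lemma \ref{lem:sweep} is that of the TT-SVD \cite{Ose}. The closest precedent of this lemma is the agnostic learner for matrix product states of Bakshi et al.\ \cite{BBK}, which builds on \cite{CPF} and works with copies of a quantum state. Lemma \ref{lem:sweep} is a classical counterpart for bounded functions. The algorithm of Section \ref{sec:rate} is a variant of the methods of Nouy \cite{Nouy} and of Haberstich, Nouy, and Perrin \cite{HNP}, and it uses the weighted least squares of \cite{CM}. Our contribution there is an error bound that is polynomial in $d$ on the whole Barron class.

\subsection{Structure of the paper}
Section \ref{sec:prelim} fixes the learning model and introduces tensor trains. In Section \ref{sec:approx}, we approximate the elements of $\V(B)$ by step functions of small factorization norm. Section \ref{sec:learning} contains the main algorithm and its applications to classification. Theorem \ref{thm:rate} is proved in Section \ref{sec:rate}. In Section \ref{sec:limits}, we show that independent samples do not suffice, and we discuss the assumptions.

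\section{Neural networks and tensor trains}\label{sec:prelim}

A \emph{ReLU NN} is an alternating composition of affine maps and the coordinatewise map $\varrho(s)=\max\{0,s\}$. Its \emph{size} is the number of neurons and non-zero weights. A halfspace is a set $\{x:w^\top x\ge b\}$, where $w=0$ is allowed.

\begin{definition}
A probability measure $\mu$ on $\R^d$ is \emph{$K$-dominated} if $d\mu=\omega\,d\pi$, where $\pi=\pi_1\otimes\dots\otimes\pi_d$ is a product of probability measures on $\R$ and $0\le\omega\le K$.
\end{definition}

The learner can sample from each $\pi_t$, compute its quantiles and the masses of intervals, evaluate $\omega$, and evaluate a subgradient $\ell'(v,y)\in[-1,1]$ of the loss. A \emph{query} at a point $x$ with $\omega(x)>0$ returns an independent draw from the conditional law of $Y$ given $X=x$. This includes deterministic labels chosen by an adversary. The running time counts these operations together with arithmetic operations, comparisons, and square roots of real numbers. Unless indicated otherwise, inner products and norms of functions are those of $L^2(\pi)$ or of the relevant marginal.

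\begin{remark}\label{rem:ball}
Let $\mu$ be uniform on $B_1^d$ and let $\pi=\mathcal N(0,\mathrm{Id}/d)$. The density $\omega$ is largest on the unit sphere. By Stirling's formula,
$\omega\le(2e/d)^{d/2}\,\Gamma(d/2+1)\le3\sqrt d$.
\end{remark}

Fix a \emph{resolution} $L\ge2$. The quantiles of $\pi_t$ of orders $1/L,\dots,(L-1)/L$, together with the open intervals into which they cut $\R$, form a partition into at most $2L$ \emph{cells}. Every cell is a single point or has mass at most $1/L$. Let $U_t\subset L^2(\pi_t)$ be the space of functions that are constant on cells. A \emph{step function} is an element of $U_1\otimes\dots\otimes U_d$.

\begin{definition}
A \emph{chain} is a sequence of linear spaces $V=(V_0,\dots,V_d)$ with $V_0=\R$ and $V_t\subset V_{t-1}\otimes U_t$ for $t\in[d]$. Its \emph{rank} is $\max_{t\ge1}\dim V_t$. The elements of $V_d$ are called \emph{tensor trains}.
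\end{definition}

We store a chain through orthonormal bases. Write the basis of $V_t$ as a row vector $\Psi_t$ of functions of $x_1,\dots,x_t$. If $x_t$ lies in a cell $J$ of positive mass, then
\begin{equation}\label{eq:tt}
 \Psi_t(x_1,\dots,x_t)=\pi_t(J)^{-1/2}\,\Psi_{t-1}(x_1,\dots,x_{t-1})\,C_{t,J},
 \qquad \sum_J C_{t,J}^\top C_{t,J}=\mathrm{Id},
\end{equation}
for suitable matrices $C_{t,J}$. On cells of mass zero we set $\Psi_t=0$. Evaluation and linear algebra in $V_{t-1}\otimes U_t$ therefore take time polynomial in $d$, $L$, and the rank. A tensor train can also be turned into a NN.

\begin{lemma}\label{lem:nn}
Assume that the measures $\pi_t$ have no atoms. Let $V$ be a chain of rank at most $N$, let $f\in V_d$ with $\|f\|\le S$, where $N,S\ge1$, and let $\epsilon>0$. In time $\poly(d,L,N,\log S)$ one can construct a ReLU NN $\Phi$ such that $|\Phi-f|\le1/4$ outside a set of $\pi$-measure at most $\epsilon$.
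\end{lemma}

\begin{proof}
Every cell of positive mass has mass $1/L$. By \eqref{eq:tt}, $f(x)=A_1(x_1)\cdots A_d(x_d)\,c$, where $|c|\le S$ and the $A_t$ are piecewise constant matrices of operator norm at most $\sqrt L$. Replace each jump of $A_t$ by linear interpolation on an interval of $\pi_t$-mass at most $\epsilon/(dL)$. The new entries are computed by one hidden layer, and all of them agree with the old ones outside a set of measure at most $\epsilon$.

For $R\ge2$ and $\xi\in(0,1)$, there is an explicit ReLU NN of size $O(\log(R/\xi))$ that multiplies two numbers in $[-R,R]$ with error at most $\xi$ (rescale \cite[Proposition 3]{Yar}). We use it to form the matrix product from left to right, with $R=L^{d/2}+1$ and $\xi=(4dSN^2L^{d/2})^{-1}$. Each stage adds an error of Euclidean norm at most $N^2\xi$, which the later stages amplify by at most $L^{d/2}$. Hence all factors stay in $[-R,R]$, and the final error is at most $1/4$.
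\end{proof}

\section{Approximation of Barron and $RBV^2$ functions}\label{sec:approx}

\subsection{The set $\V(B)$}

The following class is Barron's class of bounded variation with respect to halfspaces \cite{Bar92}, enlarged so that it is stable under restriction to boxes.

\begin{definition}\label{def:V}
A \emph{box} is a product of $d$ intervals, which may be unbounded. An \emph{atom} is the intersection of a box with a halfspace. The set $\V(B)$ consists of the functions
\[
 g(x)=\int\one_A(x)\,d\nu(A),\qquad x\in\R^d,
\]
where $\nu$ is a signed Borel measure on the parameters of the atoms with total variation $\|\nu\|\le B$.
\end{definition}

By \cite[Lemma 2]{PN}, the space $RBV^2(B_1^d)$ consists of the functions
\begin{equation}\label{eq:rbv}
 f(x)=\int_{\mathbb S^{d-1}\times[-1,1]}\varrho(w^\top x-b)\,d\nu(w,b)+c^\top x+c_0,\qquad x\in B_1^d,
\end{equation}
and the seminorm $RTV^2(f)$ is the least possible value of $\|\nu\|$. As in \cite{LPFL}, we use the norm $\|f\|_{RBV^2}=RTV^2(f)+|f(0)|+\sum_{k}|f(e_k)-f(0)|$.

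\begin{lemma}\label{lem:embed}
If $\|f\|_{RBV^2}\le q$, then $f$ agrees on $B_1^d$ with an element of $\V(4q)$.
\end{lemma}

\begin{proof}
If $\phi$ is $1$-Lipschitz and $\phi(0)=0$, then for $|s|\le1$,
\begin{equation}\label{eq:ridge}
 \phi(s)=\int_0^1\bigl(\phi'(b)\one_{s\ge b}-\phi'(-b)\one_{-s\ge b}\bigr)\,db .
\end{equation}
Thus $\phi(w^\top x)$ agrees on $B_1^d$ with an element of $\V(2)$ whenever $|w|=1$. Take a minimal $\nu$ in \eqref{eq:rbv} and write
\[
 f(x)=f(0)+\int\bigl(\varrho(w^\top x-b)-\varrho(-b)\bigr)\,d\nu(w,b)+c^\top x.
\]
The vector $(\varrho(w_k-b)-\varrho(-b))_{k\in[d]}$ has length at most one. Inserting $x=e_k$ therefore gives $|c|\le\sum_k|f(e_k)-f(0)|+\|\nu\|$. By \eqref{eq:ridge}, $f$ has a representation of total weight at most $|f(0)|+2\|\nu\|+2|c|\le4q$.
\end{proof}

Likewise, \eqref{eq:ridge} shows that a real function $g(x)=g(0)+\int(e^{i\xi^\top x}-1)F(\xi)\,d\xi$ of Barron's Fourier class agrees on $B_1^d$ with an element of $\V(B)$ for $B=|g(0)|+2\int|\xi||F(\xi)|\,d\xi$.

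\subsection{Approximation by step functions of small factorization norm}

For $t\in[d]$, we write $x=(u,z)$ with the \emph{prefix} $u=(x_1,\dots,x_t)$ and the \emph{suffix} $z=(x_{t+1},\dots,x_d)$. For $t=d$ the suffix is empty.

\begin{definition}\label{def:star}
For a step function $g$, let $\|g\|_\star$ be the least $\Gamma$ with the following property. For every $t\in[d]$ there are step functions $a$ and $b$, with values in a common Euclidean space, such that
\[
 g(u,z)=a(u)^\top b(z),\qquad |a(u)|\le\Gamma,\qquad |b(z)|\le1 .
\]
\end{definition}

This is the maximum over $t$ of the usual factorization norm $\gamma_2$ of the matrix $(g(u,z))_{u,z}$. In particular, it is a norm, and $\|g\|\le\|g\|_\star$. The aim of this subsection is the following result.

\begin{proposition}\label{prop:approx}
Let $g\in\V(B)$. Choose a point in each cell, let $x^\circ$ be the result of rounding every coordinate of $x$ to the chosen point of its cell, and put $g^\circ(x)=g(x^\circ)$. Then, for $p\in\{1,2\}$ and $n=\lceil d\log_2(2L)\rceil$,
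\[
 \|g-g^\circ\|_{L^p(\pi)}\le B\,(2d/L)^{1/p}\qquad\text{and}\qquad\|g^\circ\|_\star\le B\,(n+1).
\]
\end{proposition}

We need a standard bound for triangular matrices.

\begin{lemma}\label{lem:gt}
Let $\phi$ and $\chi$ be real functions, and assume that $\phi$ takes at most $2^n$ values. Then $\one_{\phi(u)\ge\chi(z)}=a(u)^\top b(z)$ with $|a|\le n+1$ and $|b|\le1$, where $a(u)$ depends only on $\phi(u)$ and $b(z)$ only on $\chi(z)$.
\end{lemma}

\begin{proof}
Number the values of $\phi$ in increasing order, starting from $0$. The condition then reads $i(u)\in\{j(z),\dots,2^n-1\}$ for suitable integers $i(u)$ and $j(z)$. This set is a disjoint union of at most $n+1$ dyadic subintervals of $\{0,\dots,2^n-1\}$. Let $b(z)$ be the indicator vector of this family of intervals. Let $a(u)$ be the indicator vector of the $n+1$ dyadic subintervals that contain $i(u)$. The identity holds, and both vectors have length at most $\sqrt{n+1}$. It remains to rescale.
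\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
By the triangle inequality, it suffices to treat $g=\one_A$ for an atom $A=Q\cap H$, with $B=1$. We round the coordinates one at a time. When $x_t$ is rounded, the other coordinates are independent of $x_t$, and they determine a section of $A$ that is an interval. The value of $\one_A$ can change only if the cell of $x_t$ meets both this interval and its complement. There are at most two such cells, and neither is a point. Hence $\pi(g\ne g^\circ)\le2d/L$.

For the second bound, fix $t$. The rounded prefix takes at most $2^n$ values, so Lemma \ref{lem:gt} applies to $\one_H(x^\circ)$. The function $\one_Q(x^\circ)$ is the product of a $\{0,1\}$-valued function of $u$ and one of $z$. We absorb these two factors into $a$ and $b$.
\end{proof}

\section{Upper bounds on learning}\label{sec:learning}

\subsection{Risk minimization in polynomial time}

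The algorithm uses no property of the competitor other than its factorization norm.

\begin{theorem}\label{thm:star}
Let $\mu$ be $K$-dominated, $\Gamma\ge1$, and $\epsilon,\delta\in(0,1/2)$. From labels at independent pairs drawn in advance, one can compute in time $\poly(d,L,\Gamma,K,1/\epsilon,\log(1/\delta))$ a tensor train $\hat f$ such that the following holds with probability at least $1-\delta$. The rank of its chain and the norm $\|\hat f\|$ are at most $\poly(d,\Gamma,K,1/\epsilon)$, and
\[
 \risk(\hat f)\le\risk(g)+\epsilon\qquad\text{for all step functions $g$ with }\|g\|_\star\le\Gamma .
\]
\end{theorem}

The key step is the next lemma. The function $r$ in it is an arbitrary bounded function. It need not be close to any tensor train of low rank.

\begin{lemma}\label{lem:sweep}
Let $\rho(x,y)\in[-1,1]$ be a function that the learner can evaluate and that vanishes where $\omega(x)=0$. Put $r(x)=\EE[\rho(x,Y)\mid X=x]$. Let $V$ be a chain of rank at most $N$, and let $\tau,\delta\in(0,1/2)$. Using $\poly(d,L,N,1/\tau,\log(1/\delta))$ pairs, operations, and evaluations of $\rho$, one can compute a chain $V'$ and a function $\tilde r\in V'_d$ such that the following holds with probability at least $1-\delta$. Here $P$ is the orthogonal projection onto $V'_d$.
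\begin{enumerate}
\item[(i)] $V_t\subset V'_t$ and $\dim V'_t\le\dim V_t+4/\tau^2$ for all $t\in[d]$.
\item[(ii)] $|\langle r-Pr,g\rangle|\le d\,\tau\,\|g\|_\star$ for every step function $g$.
\item[(iii)] $\|\tilde r-Pr\|\le\tau^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the median-of-means estimator. If a random variable has second moment at most one, this estimator determines its mean up to $\xi$, with failure probability $\delta'$, from $O(\xi^{-2}\log(1/\delta'))$ independent copies. We make polynomially many such estimates, with fresh pairs for each $t$, and we argue on the event that all of them succeed.

\emph{Step 1: Estimating a Gram matrix.} Put $V'_0=\R$, and suppose that $V'_{t-1}\supset V_{t-1}$ has been constructed. Let $W$ be the orthogonal complement of $V_t$ in $V'_{t-1}\otimes U_t$, and let $\psi_1,\dots,\psi_D$ be an orthonormal basis of $W$. By induction, $D\le D_0\coloneqq2L(N+4/\tau^2)$. Define an operator from functions of the prefix to functions of the suffix by
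\[
 (S_t\psi)(z)=\int\psi(u)\,r(u,z)\,d(\pi_1\otimes\dots\otimes\pi_t)(u).
\]
Its Hilbert--Schmidt norm is $\|r\|\le1$. Hence the matrix $M_{ij}=\langle S_t\psi_i,S_t\psi_j\rangle$ is positive semidefinite and has trace at most one.

Let $X=(u,z)$ and $X'=(u',z)$ form a $t$-pair with labels $Y$ and $Y'$. Since $u$, $u'$, and $z$ are independent,
\begin{equation}\label{eq:pair}
 M_{ij}=\EE\bigl[\psi_i(u)\,\psi_j(u')\,\rho(X,Y)\,\rho(X',Y')\bigr].
\end{equation}
The functions $\psi_i$ may take exponentially large values. Nevertheless, the second moment of the variable in \eqref{eq:pair} is at most $\EE\psi_i(u)^2\cdot\EE\psi_j(u')^2=1$. We estimate every entry with $i\le j$ up to $\tau^2/(8D_0)$ and obtain a symmetric matrix within $\tau^2/8$ of $M$ in operator norm. Polynomially many Jacobi rotations diagonalize it up to a further error of $\tau^2/8$. This gives a symmetric matrix $\hat M$ with known eigenvectors and $\|\hat M-M\|\le\tau^2/4$.

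\emph{Step 2: Enlarging the chain.} Write $W=W^+\oplus W^-$, where $W^+$ is spanned by the eigenvectors of $\hat M$ with eigenvalue at least $\tau^2/2$, and $W^-$ by the others. Set $V'_t=V_t\oplus W^+$. The quadratic form of $M$ is at least $\tau^2/4$ on the unit vectors of $W^+$, and the trace of $M$ is at most one. Thus $\dim W^+\le4/\tau^2$, which is (i). (If this bound is violated, an estimate has failed, and the algorithm stops.) On the unit vectors of $W^-$, the form is at most $3\tau^2/4$. Therefore the orthogonal projection $E_t$ onto $W^-$ satisfies
\begin{equation}\label{eq:small}
 \|S_tE_t\|\le\tau .
\end{equation}

\emph{Step 3: The remainder.} For $0\le t\le d$, let $P_t$ be the orthogonal projection onto $V'_t\otimes U_{t+1}\otimes\dots\otimes U_d$. Then $P_d=P$, and $P_0g=g$ for every step function $g$. Since $V'_{t-1}\otimes U_t=V'_t\oplus W^-$, the difference $P_{t-1}-P_t$ acts on step functions as $E_t\otimes\mathrm{Id}$. Write $g(u,z)=\sum_ia_i(u)b_i(z)$ as in Definition \ref{def:star}. By \eqref{eq:small} and the Cauchy--Schwarz inequality,
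\[
 |\langle r,(P_{t-1}-P_t)g\rangle|
 =\Bigl|\sum_i\langle S_tE_ta_i,b_i\rangle\Bigr|
 \le\tau\Bigl(\sum_i\|a_i\|^2\Bigr)^{1/2}\Bigl(\sum_i\|b_i\|^2\Bigr)^{1/2}
 \le\tau\|g\|_\star .
\]
As $\langle r-Pr,g\rangle=\sum_{t=1}^d\langle r,(P_{t-1}-P_t)g\rangle$, this proves (ii).

\emph{Step 4: The coefficients.} The coefficient of $Pr$ along a basis function $\psi$ of $V'_d$ is $\EE[\psi(X)\rho(X,Y)]$ with $X\sim\pi$. The variable again has second moment at most one. Estimating each coefficient up to $\tau^2/D_0$ from fresh points gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:star}]
Let
\[
 T=\lceil(5K\Gamma/\epsilon)^2\rceil,\qquad \tau=\frac1{d\sqrt T},\qquad \eta=\frac{\Gamma}{2\sqrt T}.
\]
We start with $f_1=0$ and the chain with $V_t=\{0\}$ for $t\ge1$. In round $k=1,\dots,T$, we have a chain $V$ with $f_k\in V_d$. We apply Lemma \ref{lem:sweep}, with failure probability $\delta/T$, to
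\[
 \rho_k(x,y)=K^{-1}\omega(x)\,\ell'(f_k(x),y).
\]
Denote the conditional mean of $\rho_k$ by $r_k$ and the output by $V'$ and $\tilde r_k$. We set $f_{k+1}=f_k-\eta\tilde r_k\in V'_d$ and replace $V$ by $V'$. At the end, we return $\hat f=T^{-1}\sum_{k=1}^Tf_k$. By (i), this function belongs to the last space of the final chain, and all ranks are at most $4T/\tau^2=4d^2T^2$. So the running time is polynomial. The number of pairs needed in each step can be fixed from this rank bound, before any label is seen.

Assume that all rounds succeed, and let $\|g\|_\star\le\Gamma$. By (iii), $\|\tilde r_k\|\le2$. Hence $\|f_k\|\le\Gamma\sqrt T$ and $\|f_k-g\|\le2\Gamma\sqrt T$. Let $P$ be the projection of round $k$. We have $Pf_k=f_k$, because the new chain contains the old one. Convexity of the loss, (ii), and (iii) give
\begin{align*}
 \frac{\risk(f_k)-\risk(g)}K\le\langle r_k,f_k-g\rangle
 &=\langle Pr_k,f_k-g\rangle-\langle r_k-Pr_k,g\rangle\\
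 &\le\langle\tilde r_k,f_k-g\rangle+2\Gamma\sqrt T\,\tau^2+d\tau\Gamma
 \le\langle\tilde r_k,f_k-g\rangle+\frac{3\Gamma}{\sqrt T}.
\end{align*}
We sum the identity $2\eta\langle\tilde r_k,f_k-g\rangle=\|f_k-g\|^2-\|f_{k+1}-g\|^2+\eta^2\|\tilde r_k\|^2$ over $k$ and obtain
\[
 \sum_{k=1}^T\langle\tilde r_k,f_k-g\rangle\le\frac{\Gamma^2}{2\eta}+2\eta T=2\Gamma\sqrt T .
\]
Since $\risk$ is convex, $\risk(\hat f)-\risk(g)\le5K\Gamma/\sqrt T\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $L=\lceil4dBK/\epsilon\rceil$ and $n=\lceil d\log_2(2L)\rceil$. By Proposition \ref{prop:approx}, every $g\in\V(B)$ satisfies
\[
 \risk(g^\circ)\le\risk(g)+K\|g-g^\circ\|_{L^1(\pi)}\le\risk(g)+\epsilon/2 .
\]
Apply Theorem \ref{thm:star} with $\Gamma=B(n+1)$ and accuracy $\epsilon/2$.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} also holds for the squared loss if $|Y|\le B$. Continue $(v-y)^2$ along its tangents for $|v-y|>2B$, and divide by $4B$. This gives a convex $1$-Lipschitz loss. Clipping $\hat f$ to $[-B,B]$ does not increase it. For functions bounded by $B$, in particular on $\V(B)$, it equals the squared loss divided by $4B$.
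\end{remark}

\subsection{Estimation bounds for classifiers}

We now treat decision boundaries that are locally graphs, in the spirit of \cite{CPV,PV}.

\begin{definition}
A function $h\colon B_1^d\to\{0,1\}$ is an \emph{$(M,q)$-piecewise horizon function} if $B_1^d$ is covered by disjoint boxes $Q_1,\dots,Q_M$ with the following property. On each set $Q_j\cap B_1^d$, either $h$ or $1-h$ equals $\one_{x_{i_j}\le f_j(x^{[i_j]})}$, where $i_j\in[d]$ and $\|f_j\|_{RBV^2(B_1^{d-1})}\le q$.
\end{definition}

Following \cite{CPV}, we call $\mu$ \emph{tube compatible} with parameters $\alpha\in(0,1]$ and $C\ge1$ if
\[
 \mu\bigl(|x_i-f(x^{[i]})|\le s\bigr)\le Cs^\alpha
\]
for all measurable $f$, all $i\in[d]$, and all $s\in(0,1]$.

\begin{theorem}\label{thm:horizon}
Let $\mu$ be a probability measure on $B_1^d$ that is tube compatible with parameters $\alpha,C$ and $K$-dominated by a product of atomless measures. Let $h$ be an $(M,q)$-piecewise horizon function, with boxes unknown to the learner. From the values of $h$ at independent pairs, one can compute in time
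\[
 \poly\bigl(d,\,q,\,K,\,(CM/\epsilon)^{1/\alpha},\,\log(1/\delta)\bigr)
\]
a ReLU NN $I$ such that $\mu(I\ne h)\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
We use the hinge loss $\ell(v,y)=\varrho(1-(2y-1)v)$. Let $s=(\epsilon/(8CM))^{1/\alpha}$ and
\[
 g(x)=\frac1s\sum_{j=1}^M\pm\one_{Q_j}(x)\bigl(f_j(x^{[i_j]})-x_{i_j}\bigr),
\]
with the signs chosen so that $(2h-1)g\ge0$. The intersection of an atom with a box is an atom. So by Lemma \ref{lem:embed} and \eqref{eq:ridge}, $g$ agrees on $B_1^d$ with an element of $\V(M(4q+2)/s)$. The loss of $g$ is at most one everywhere, and it vanishes outside $M$ tubes of width $s$. Hence $\risk(g)\le\epsilon/8$.

Theorem \ref{thm:main} with accuracy $\epsilon/8$ yields a tensor train $\hat f$ of polynomial rank and norm with $\risk(\hat f)\le\epsilon/4$. By Markov's inequality, $(2h-1)\hat f\ge1/2$ outside a set of $\mu$-measure at most $\epsilon/2$. Let $\Phi$ be the NN of Lemma \ref{lem:nn}, with an exceptional set of $\pi$-measure at most $\epsilon/(2K)$. Then $(2h-1)\Phi\ge1/4$ outside a set of $\mu$-measure at most $\epsilon$. Wherever this inequality holds, the NN $I=\varrho(2\Phi+1/2)-\varrho(2\Phi-1/2)$ equals $h$.
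\end{proof}

The proof uses only that $f_j\in\V(4q)$, so it applies equally to boundaries in Barron's Fourier class.

\begin{proof}[Proof of Theorem \ref{thm:ball}]
By Remark \ref{rem:ball}, we may take $K=3\sqrt d$. A tube of width $s$ has measure at most $2s\vol(B_1^{d-1})/\vol(B_1^d)\le2\sqrt d\,s$. Apply Theorem \ref{thm:horizon} with $M=1$, $\alpha=1$, and $C=2\sqrt d$.
\end{proof}

Since Theorem \ref{thm:main} allows arbitrary labels, horizon functions can also be learned when some labels are corrupted by an adversary.

\begin{corollary}
Let $h$ be as in Theorem \ref{thm:rate}(b), let $X$ be uniform on $[0,1]^d$, and let $Y\in\{0,1\}$ satisfy $\PP(Y\ne h(X))\le p$. With queries, one can compute in time $\poly(d,B,1/\epsilon,\log(1/\delta))$ a classifier $\hat h$ such that $\PP(\hat h(X)\ne h(X))\le2p+3\epsilon$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
As the label of $x'\in[0,1]^{d-1}$, take the mean $\bar Y$ of $\lceil\epsilon^{-2}\rceil$ labels at points $(x',x_d)$ with independent uniform $x_d$. Then $\EE|\bar Y-f|\le p+\epsilon$. Theorem \ref{thm:main} with the loss $|v-y|$ gives $\EE|\hat f-\bar Y|\le p+2\epsilon$. The horizon function of $\hat f$ differs from $h$ on a set of volume at most $\|\hat f-f\|_{L^1}\le2p+3\epsilon$.
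\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:half}]
(a) Apply Theorem \ref{thm:main} with $B=1$, the loss $|v-y|$, and accuracy $\epsilon/2$. For this loss, $\risk(\one_H)=\PP(\one_H(X)\ne Y)$. We round as in \cite{KKMS}. Since
\[
 \int_0^1\PP\bigl(\one_{\hat f(X)\ge\theta}\ne Y\bigr)\,d\theta\le\risk(\hat f),
\]
some threshold $\theta$ has error at most $\risk(\hat f)$. The thresholds form a class of VC dimension at most one. So $O(\epsilon^{-2}\log(1/\delta))$ labeled points from $\mu$ suffice to find one that is optimal up to $\epsilon/2$. We obtain these points from $\pi$ by rejection sampling.

(b) The function $g=2\sum_{j\ge1}v_j\one_{H_j}-2v_0+1$ belongs to $\V(2k+1)$ and satisfies $(2h-1)g\ge1$. Its hinge risk is zero. Theorem \ref{thm:main} gives $\hat f$ with hinge risk at most $\epsilon$, and we take $\hat h=\one_{\hat f\ge0}$.
\end{proof}

\begin{remark}
Suppose that $g\colon\{0,1\}^d\to\{0,1\}$ is computed by an automaton with $k$ states that reads $x_1,\dots,x_d$ in order. Then $g(u,z)$ is the inner product of the indicator vector of the state reached on $u$ with the indicator vector of the states from which $z$ is accepted. Thus $\|g\|_\star\le\sqrt k$. By Theorem \ref{thm:star} and the rounding above, such automata are also agnostically learnable with queries in polynomial time under the uniform measure.
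\end{remark}

\section{An explicit rate for noiseless labels}\label{sec:rate}

In this section, we apply the notions of Sections \ref{sec:prelim} and \ref{sec:approx} to functions of $n$ bits. Each $\pi_t$ is uniform on $\{0,1\}$, and $U_t=L^2(\pi_t)$ is two-dimensional.

\begin{proposition}\label{prop:bits}
For $n,N\in\N$, there is a randomized algorithm with expected running time $\poly(n,N)$ that uses at most $32n^2N^2$ values of a function $G\colon\{0,1\}^n\to\R$ and returns a tensor train $\hat G$ with
\[
 \EE\|G-\hat G\|^2\le11\,n\,\|G\|_\star^2/N .
\]
\end{proposition}

The proof rests on two lemmas. The first is the weighted least squares bound of \cite{CM}, in the form that we need.

\begin{lemma}\label{lem:ls}
Let $V_0,\dots,V_{t-1}$ be the beginning of a chain of rank at most $N$, and let $P$ be the orthogonal projection onto $W=V_{t-1}\otimes U_t$. In expected polynomial time one can construct a random linear map $Q$ into $W$ that evaluates its argument at $s=32nN$ points and satisfies, for every function $v$ of $t$ bits,
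\[
 \EE\|Qv-Pv\|^2\le\frac1{2n}\|v-Pv\|^2\qquad\text{and}\qquad\EE\|Qv\|^2\le2\|v\|^2 .
\]
\end{lemma}

\begin{proof}
If $W=\{0\}$, take $Q=0$. Otherwise let $D=\dim W\le\min\{2N,2^n\}$, let $\psi$ be the column vector of an orthonormal basis of $W$, and let $\kappa=|\psi|^2/D$.

We can sample from the density $\kappa$. It is the average of the densities $\psi_i^2$, so it suffices to sample from $\phi^2$ for a unit vector $\phi\in V_{t-1}\otimes U_t$. The coordinates of $\phi(\cdot,x_t)\in V_{t-1}$ are known, and hence so is its norm. We draw $x_t$ with probability $\|\phi(\cdot,x_t)\|^2/2$, normalize $\phi(\cdot,x_t)$, and continue with the bit $x_{t-1}$.

Draw $u_1,\dots,u_s$ independently from $\kappa$, and put $M=s^{-1}\sum_i\psi(u_i)\psi(u_i)^\top/\kappa(u_i)$. This is an average of independent positive semidefinite matrices with norm $D$ and mean $\mathrm{Id}$. By the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp}, its smallest eigenvalue is below $1/2$ with probability at most $De^{-s/(8D)}\le2^ne^{-2n}\le1/2$. We repeat the draw until this eigenvalue is at least $1/2$, and set
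\[
 Qv=\psi^\top M^{-1}\,\frac1s\sum_{i=1}^s\frac{\psi(u_i)v(u_i)}{\kappa(u_i)} .
\]
Then $Q$ is the identity on $W$. If $v\perp W$, then before conditioning, the summands are independent and centered, with second moment at most $D\|v\|^2$. Conditioning costs a factor of at most $2$, and $\|M^{-1}\|^2\le4$. Hence $\EE\|Qv\|^2\le8D\|v\|^2/s\le\|v\|^2/(2n)$. Applied to $v-Pv$, this is the first bound. The second follows from $\|Qv\|^2\le2\|Pv\|^2+2\|Qv-Pv\|^2$.
\end{proof}

\begin{lemma}\label{lem:col}
Let $S$ be a linear map between Euclidean spaces, and let $b,b_1,\dots,b_N$ be independent, identically distributed vectors of length at most one. Then
\[
 \EE\dist\bigl(Sb,\operatorname{span}\{Sb_1,\dots,Sb_N\}\bigr)^2\le\|S\|_{HS}^2/N .
\]
\end{lemma}

\begin{proof}
Let $\Pi_j$ be the projection onto the orthogonal complement of $b_1,\dots,b_j$. For each $0\le j<N$, the distance is at most $|S\Pi_jb|$, which has the same law as $|S\Pi_jb_{j+1}|$. The difference $\Pi_j-\Pi_{j+1}$ is the projection onto the span of $\Pi_jb_{j+1}$, a vector of length at most one. Therefore
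\[
 |S\Pi_jb_{j+1}|^2\le\|S\Pi_j\|_{HS}^2-\|S\Pi_{j+1}\|_{HS}^2 .
\]
We take expectations and average over $j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bits}]
Let $\Gamma=\|G\|_\star$ and $V_0=\R$. For $t=1,\dots,n$, construct $Q$ as in Lemma \ref{lem:ls}, draw $N$ independent uniform suffixes $z_1,\dots,z_N$, and set
\[
 V_t=\operatorname{span}\{QG_{z_1},\dots,QG_{z_N}\},\qquad\text{where } G_z=G(\cdot,z).
\]
Each step uses at most $32nN^2$ values. In the last step the suffix is empty, and we return $\hat G=QG$.

Let $\Delta_t=\EE\dist(G_z,V_t)^2$, where the expectation is taken over the algorithm and an independent uniform suffix $z$. Then $\Delta_0=0$. Since $U_t$ contains all functions of $x_t$, the projection $P$ of step $t$ satisfies $\EE\|G_z-PG_z\|^2=\Delta_{t-1}$. As $V_t$ lies in the range of $P$,
\begin{align*}
 \Delta_t&=\Delta_{t-1}+\EE\dist(PG_z,V_t)^2\\
 &\le\Delta_{t-1}+2\,\EE\|QG_z-PG_z\|^2+2\,\EE\dist(QG_z,V_t)^2 .
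\end{align*}
By Lemma \ref{lem:ls}, the second term on the right is at most $\Delta_{t-1}/n$. For the third, Definition \ref{def:star} gives $G_z=Ab(z)$, where $(Ab)(u)=a(u)^\top b$ and $\|A\|_{HS}\le\Gamma$. Applying Lemma \ref{lem:ls} to the columns of $A$ shows that $\EE\|QA\|_{HS}^2\le2\Gamma^2$. We condition on $Q$ and use Lemma \ref{lem:col} with $S=QA$. This gives
\[
 \Delta_t\le(1+1/n)\,\Delta_{t-1}+4\Gamma^2/N .
\]
Hence $\Delta_t\le4(e-1)n\Gamma^2/N\le7n\Gamma^2/N$ for all $t\le n$. Finally, by Lemma \ref{lem:ls} and orthogonality, $\EE\|G-\hat G\|^2\le(1+\frac1{2n})\Delta_{n-1}\le11n\Gamma^2/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
(a) Let $k=\lceil\log_2m\rceil$ and $n=dk$. Round each coordinate down to $k$ binary digits. As in Proposition \ref{prop:approx}, this changes $g$ by at most $B\sqrt{2d/m}$ in $L^2$. We regard the rounded function as a function $G$ of $n$ bits, listed coordinate by coordinate with the most significant digit first.

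We claim that $\|G\|_\star\le3B(n+1)$. Consider an atom $Q\cap H$ and a split of the bits. The rounded point is a linear function of the bits, so Lemma \ref{lem:gt} applies to $\one_H$. At most one coordinate has digits on both sides of the split. The prefix confines it to a dyadic interval of a fixed length. All but at most two of these intervals lie inside or outside the corresponding side of $Q$. So $\one_Q$ is a sum of at most three products of a $\{0,1\}$-valued function of the prefix and one of the suffix. The claim follows.

We apply Proposition \ref{prop:bits} with $N=\lfloor\sqrt{m/(32n^2)}\rfloor$. If $N\ge1$, the error is $O(Bn\sqrt{n/N})=O(Bn^2m^{-1/4})$. If $N=0$, the output $\hat g=0$ satisfies the asserted bound.

(b) Define $G$ from $f$ as in (a), now with $n=(d-1)k$. For every rounded point, $n$ steps of bisection in $x_d$ give a deterministic value $\tilde G$ with $|\tilde G-G|\le2^{-n}$. We have $\|\tilde G-G\|_\star\le1$, since we can take for $a(u)$ the whole row of this matrix and for $b(z)$ a standard basis vector. Apply Proposition \ref{prop:bits} to $\tilde G$ with $N=\lfloor\sqrt{m/(32n^3)}\rfloor$; again the bound is trivial if $N=0$. This uses at most $m$ labels and gives $\hat f$ with $\EE\|f-\hat f\|=O(Bn^{9/4}m^{-1/4})$. The horizon functions of $f$ and $\hat f$ differ on a set of volume at most $\|f-\hat f\|_{L^1}$.
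\end{proof}

\section{The role of the assumptions}\label{sec:limits}

\subsection{Independent samples do not suffice}

The problem $\mathrm{CLWE}_{\beta,\gamma}$ in dimension $n$ asks to distinguish two distributions of $(y,\zeta)\in\R^n\times\R/\mathbb Z$ from independent samples. In both, $y\sim\mathcal N(0,\mathrm{Id}/(2\pi))$. In the first, $\zeta=\gamma w^\top y+\xi \bmod 1$, for a hidden uniformly random unit vector $w$ and noise $\xi\sim\mathcal N(0,\beta^2/(2\pi))$. In the second, $\zeta$ is uniform and independent of $y$.

Suppose that $\beta\in(0,1)$, that $\gamma\ge2\sqrt n$, and that $\gamma/\beta$ is polynomially bounded. Bruna, Regev, Song, and Tang \cite{BRST} proved that a polynomial-time algorithm for this problem yields polynomial-time quantum algorithms that approximate the worst-case lattice problems GapSVP and SIVP within polynomial factors. The next statement adapts the reduction of \cite{SZB} to noiseless horizon functions.

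\begin{proposition}\label{prop:hard}
Suppose that the conclusion of Theorem \ref{thm:ball}, with $\epsilon=\delta=1/4$ and any efficiently computable classifier as output, can be achieved in time $\poly(d,q)$ from independent labeled samples of $\mu$. Then $\mathrm{CLWE}_{\beta,2\sqrt n}$ can be solved in polynomial time for some $\beta\ge1/\poly(n)$.
\end{proposition}

\begin{proof}
Let $d=n+1$ and $\gamma=2\sqrt n$. From a sample $(y,\zeta)$, form $x=(\sqrt{2\pi/d}\,y,\,x_d)$ with an independent $x_d\sim\mathcal N(0,1/d)$. Keep it with probability $\omega(x)/(3\sqrt d)$, where $\omega$ is as in Remark \ref{rem:ball}. The points that are kept are uniform on $B_1^d$. Give them the labels $\one_{x_d\le2\cos(2\pi\zeta)}$.

In the first case, compare these labels with the horizon function of
$f(x^{[d]})=2\cos(\gamma\sqrt{2\pi d}\,w^\top x^{[d]})$.
Taylor's formula gives a representation \eqref{eq:rbv} which shows that $\|f\|_{RBV^2}=O(d^2)$. So the learner uses at most $m=\poly(d)$ samples, a number that does not depend on $\beta$. A label can be wrong only if $|x_d-f(x^{[d]})|\le4\pi|\xi|$, which has probability $O(\sqrt d\,\beta)$. For $\beta=1/(md)$, all $m$ labels are correct with probability $1-o(1)$. Thus, with probability $3/4-o(1)$, the output has error at most $1/4+o(1)$ on fresh samples.

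In the second case, the conditional probability of the label $1$ given $x$ lies in $[1/3,2/3]$, because $|x_d|\le1$. Every classifier then has error at least $1/3$. Testing the output on fresh samples distinguishes the two cases.
\end{proof}

\subsection{Interpretation of the results}

\begin{enumerate}
\item Theorem \ref{thm:ball} and Proposition \ref{prop:hard} concern the same classifiers and the same measure. In both settings, polynomially many labels determine the classifier up to a small error. Under the lattice assumption, what decides whether it can be found efficiently is the correlation within the pairs, which enters only through \eqref{eq:pair}.

\item Our measures are known and dominated by a product, whereas the statistical bounds of \cite{CPV,LPFL} need no product structure. For Corollary \ref{cor:half}(a), some restriction is to be expected, since queries do not help in distribution-free agnostic learning \cite{Fel}. We do not know whether Theorem \ref{thm:main} extends to all log-concave measures.

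\item The NNs that we compute are deep, although two hidden layers suffice for approximation \cite{CPV,LPFL}. We do not know whether a network of bounded depth can be found in polynomial time.

\item The exponent $1/4$ in Theorem \ref{thm:rate} does not depend on $d$, but it is smaller than the limiting exponent $1/3$ that \cite{PV,LPFL} obtain with unlimited computing time. The best exponent attainable in polynomial time remains open.
\end{enumerate}

\end{document}
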